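\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\At}{\widetilde{\mathsf{A}}}
\newcommand{\Ag}{\mathsf{A}_\gamma}
\newcommand{\hh}{h_{\Omega_2}}
\newcommand{\PA}{\mathcal{P}_\gamma^{-1}\mathcal{A}_\gamma}

\begin{document}

\title[Eigenvalue bounds for the ideal augmented Lagrangian preconditioner]{A short proof of mesh-independent eigenvalue bounds for ideal augmented Lagrangian preconditioning of elliptic interface problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Benzi, Feder, Heltai and Mugnaioni on fictitious domain discretizations of elliptic interface problems in two and three dimensions, with constant coefficients $\beta_2>\beta>0$. For the ideal augmented Lagrangian preconditioner, weighted by the square of the multiplier mass matrix, the preconditioned eigenvalues are real, at most one, and bounded away from zero independently of both mesh sizes. The proof consists of an identity for eigenvectors and an estimate of the multiplier by the energy. For the three standard families of elements, the estimate follows from the Cauchy--Schwarz inequality on any shape-regular immersed mesh, without an inf-sup condition or quasi-uniformity. For general stable elements on quasi-uniform immersed meshes, it follows directly from the inf-sup condition and an inverse inequality.
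\end{abstract}

\maketitle

\section{Introduction}

This note concerns the linear systems that arise from diffusion problems whose coefficient jumps across the boundary of an inclusion. The Fictitious Domain method with Distributed Lagrange Multipliers (FD-DLM)~\cite{Auricchio,BGR,ABG} avoids fitting a mesh to that boundary. The whole domain and the inclusion are meshed separately, and a multiplier ties the two discrete solutions together. The matrix to be inverted is
\begin{equation}\label{eq:system}
  \mathcal{A}=\begin{bmatrix}\At&\mat{B^T}\\ \mat B&0\end{bmatrix},
  \qquad
  \At=\begin{bmatrix}\mat A&0\\0&\mat{A_2}\end{bmatrix},
  \qquad
  \mat B=\begin{bmatrix}\mat C&-\mat{C_2}\end{bmatrix},
\end{equation}
where $\mat A$ is a Dirichlet stiffness matrix on the background mesh, and $\mat{A_2}$ is a singular Neumann stiffness matrix on the immersed mesh.

Solvers for~\eqref{eq:system} include an augmented Lagrangian (AL) Uzawa iteration~\cite{WangSun}, block preconditioners based on multigrid~\cite{ABC}, and operator preconditioning~\cite{Feder}. Following the approach of~\cite{BenziOlshanskii}, Benzi, Feder, Heltai and Mugnaioni~\cite{BFHM} introduced a block triangular AL preconditioner with weight $\mat M^2$, where $\mat M$ is the multiplier mass matrix. Their main theoretical result~\cite[Theorems~1 and~3]{BFHM} concerns the \emph{ideal} version, in which the diagonal blocks are inverted exactly. For stable elements and a quasi-uniform immersed mesh, it places the spectrum in an interval $[\eta,1]$ with $\eta$ bounded away from zero under refinement.

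The proof in~\cite{BFHM} combines the discrete inf-sup condition with an inverse inequality, and turns the outcome into an auxiliary eigenvalue problem in the manner of Malkus~\cite{Malkus}. It then replaces a scaled mass matrix by $\mat M^2$ through spectral equivalence, and handles the singularity of $\At$ by a minimax principle for semidefinite pencils. The same authors later gave a shorter argument in a more general framework, with a scaled mass matrix as weight~\cite[Proposition~5.3 and Theorem~5.4]{BFHMunified}. There the minimax principle is replaced by a comparison of two orthogonal complements of $\ker(\mat B)$. The inf-sup condition, the inverse inequality and the auxiliary eigenvalue problem remain.

Our proof has two steps. First, whenever $\At\mat x=\mat{B^Tp}$, the quantity $\|\mat{Mp}\|^2$ is bounded by a multiple of the energy $\mat x^*\At\mat x$. If the multiplier and immersed spaces coincide, the reason is visible in the second block row, which reads $\mat{Mp}=-\mat{A_2u_2}$ for $\mat x=(\mat u;\mat{u_2})$. Second, every eigenvalue $\nu\neq1$ produces such a pair, with
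\[
  \frac{\nu}{1-\nu}=\gamma\,\frac{\mat x^*\At\mat x}{\|\mat{Mp}\|^2},
\]
where $\gamma$ is the augmentation parameter. Since we never divide by the energy, the singularity of $\At$ needs no treatment. The auxiliary eigenvalue problem and the spectral equivalence are not needed either. For the three families of elements named in~\cite{BFHM}, we also dispense with the inf-sup condition, the dual-norm inverse inequality and quasi-uniformity. Arbitrary stable elements are covered under the hypotheses of~\cite{BFHM}.

Section~\ref{sec:method} describes the discretization and our assumptions, and Section~\ref{sec:AL} defines the preconditioner. The proof is in Section~\ref{sec:spectral}, and Section~\ref{sec:conclusions} comments on its scope.

\section{Interface problem and fictitious domain discretization}\label{sec:method}

\subsection{Notation}
Our notation follows~\cite{BFHM}. We write $(\cdot,\cdot)_D$ and $\|\cdot\|_{0,D}$ for the inner product and norm of $L^2(D)$, and $\|\cdot\|_{1,D}$ and $|\cdot|_{1,D}$ for the norm and seminorm of $H^1(D)$. Matrices and vectors are set in sans serif, and $\|\cdot\|$ is the Euclidean norm. The letter $c$ stands for positive constants that do not depend on the mesh sizes, the coefficients or $\gamma$.

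\subsection{Elliptic interface problem}
Let $\Omega$ and $\Omega_2$ be bounded, connected Lipschitz domains in $\mathbb R^d$, $d\in\{2,3\}$, with $\overline{\Omega}_2\subset\Omega$. The diffusion coefficient equals $\beta_2$ in $\Omega_2$ and $\beta$ elsewhere. As in the analysis of~\cite{BFHM}, these are constants with $\beta_2>\beta>0$. Let $\Lambda$ be the dual of $H^1(\Omega_2)$, with dual norm $\|\cdot\|_\Lambda$. The FD-DLM formulation is the following.

\begin{problem}\label{prob:weak}
For loads $f\in L^2(\Omega)$ and $f_2\in L^2(\Omega_2)$, find $(u,u_2,\lambda)\in H^1_0(\Omega)\times H^1(\Omega_2)\times\Lambda$ such that, for all $(v,v_2,\mu)$ in the same space,
\begin{align*}
  \beta(\nabla u,\nabla v)_\Omega+(\beta_2-\beta)(\nabla u_2,\nabla v_2)_{\Omega_2}+\langle\lambda,v|_{\Omega_2}-v_2\rangle&=(f,v)_\Omega+(f_2-f,v_2)_{\Omega_2},\\
  \langle\mu,u|_{\Omega_2}-u_2\rangle&=0 .
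\end{align*}
\end{problem}

\subsection{Finite element discretization}\label{subsec:fem}
Let $\mathcal T_h$ and $\mathcal T_{2,h}$ be unrelated conforming quadrilateral or hexahedral meshes of $\Omega$ and $\Omega_2$, with largest cell diameters $h_\Omega$ and $\hh$. The immersed mesh is shape-regular: a cell $K$ of diameter $h_K$ is the image of $[0,1]^d$ under a map $F_K$ with $|DF_K|\le ch_K$ and $|DF_K^{-1}|\le ch_K^{-1}$. The \emph{bubble} $b_K$ is the function $\prod_i t_i(1-t_i)$ transported to $K$, scaled to have mean value one on $K$, and extended by zero.

We take finite element spaces $V_h\subset H^1_0(\Omega)$ on $\mathcal T_h$, and $V_{2,h}\subset H^1(\Omega_2)$ and $\Lambda_h\subset L^2(\Omega_2)$ on $\mathcal T_{2,h}$. Their bases are $\{\varphi_i\}_{i=1}^n$, $\{\phi_j\}_{j=1}^m$ and $\{\psi_k\}_{k=1}^\ell$. The last is the usual nodal basis of a continuous or discontinuous space of fixed degree. Discretizing Problem~\ref{prob:weak} gives the matrix~\eqref{eq:system}, where
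\begin{gather*}
  \mat A_{ij}=\beta(\nabla\varphi_i,\nabla\varphi_j)_\Omega,\qquad
  (\mat{A_2})_{ij}=(\beta_2-\beta)(\nabla\phi_i,\nabla\phi_j)_{\Omega_2},\\
  \mat C_{ki}=(\psi_k,\varphi_i)_{\Omega_2},\qquad
  (\mat{C_2})_{kj}=(\psi_k,\phi_j)_{\Omega_2}.
\end{gather*}
The multiplier mass matrix is $\mat M_{kj}=(\psi_k,\psi_j)_{\Omega_2}$.

Let $\omega_k$ be the support of $\psi_k$. Each $\omega_k$ consists of a bounded number of cells, and each cell lies in a bounded number of the $\omega_k$. On a cell $K$, the functions $\psi_k$ and $b_K$ are bounded by $c$, and their gradients by $ch_K^{-1}$. Since $|K|\le h_K^d$ and $d\ge2$, it follows that
\begin{equation}\label{eq:scaling}
  \|\psi_k\|_{0,\Omega_2}^2\le c\,\hh^{d},\qquad
  |b_K|_{1,\Omega_2}^2\le c\,\hh^{d-2},\qquad
  |\psi_k|_{1,\Omega_2}^2\le c\,\hh^{d-2}\quad\text{if $\psi_k$ is continuous}.
\end{equation}

We work under either one of the following hypotheses.
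\begin{itemize}
\item[(H1)] \textbf{Standard elements.} Either $\Lambda_h=V_{2,h}$, or $\Lambda_h$ is the space of piecewise constants and $V_{2,h}$ contains every $b_K$.
\item[(H2)] \textbf{General stable elements.} The immersed mesh is quasi-uniform, $\ker(\At)\cap\ker(\mat B)=\{0\}$, and there is a mesh-independent $\theta>0$ such that
\begin{equation}\label{eq:infsup}
  \theta\|\mu_h\|_\Lambda\le\sup_{0\neq(v_h,v_{2,h})\in V_h\times V_{2,h}}
  \frac{(\mu_h,v_h-v_{2,h})_{\Omega_2}}{\bigl(|v_h|_{1,\Omega}^2+\|v_{2,h}\|_{1,\Omega_2}^2\bigr)^{1/2}}
  \qquad\forall\mu_h\in\Lambda_h .
\end{equation}
\end{itemize}
Hypothesis (H1) holds by definition for the three families named in~\cite{BFHM}: $\mathcal Q^1$--$\mathcal Q^1$--$\mathcal Q^1$, $\mathcal Q^2$--$\mathcal Q^2$--$\mathcal Q^0$, and the bubble-enriched $\mathcal Q^1$--$(\mathcal Q^1+\mathfrak B)$--$\mathcal Q^0$. Hypothesis (H2) is included because~\cite[Remark~2]{BFHM} admits any stable choice of spaces. Its kernel condition is implied by the discrete ellipticity assumed there.

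\section{The augmented Lagrangian preconditioner}\label{sec:AL}

For $\gamma>0$, the augmented matrix and the ideal preconditioner of~\cite{BFHM} are
\begin{equation}\label{eq:AL}
  \mathcal A_\gamma=\begin{bmatrix}\Ag&\mat{B^T}\\ \mat B&0\end{bmatrix},\qquad
  \mathcal P_\gamma=\begin{bmatrix}\Ag&\mat{B^T}\\ 0&-\frac1\gamma\mat M^2\end{bmatrix},\qquad\text{where}\quad
  \Ag=\At+\gamma\,\mat{B^T}\mat M^{-2}\mat B .
\end{equation}
The block $\Ag$ is positive semidefinite with kernel $\ker(\At)\cap\ker(\mat B)$. Under (H2) this kernel is trivial by assumption. Under (H1), a vector in it represents a pair $(0,u_{2,h})$ with $u_{2,h}$ constant and orthogonal to $\Lambda_h$. As $\Lambda_h$ contains the constants, $u_{2,h}=0$. In both cases $\Ag$ is therefore positive definite and $\mathcal P_\gamma$ is invertible.

\section{Spectral analysis of the ideal preconditioner}\label{sec:spectral}

We first bound the multiplier by the energy. Under (H1) we test with immersed functions only, a device familiar from the stability proofs in~\cite{Auricchio,ABG}, the second of which also uses bubbles. Here one local function at a time is enough. Under (H2) we use the same inverse inequality as~\cite{BFHM}, and include its standard proof by bubble functions (cf.~\cite{Verfurth}).

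\begin{lemma}[Multiplier estimate]\label{lem:mult}
Assume \textup{(H1)} or \textup{(H2)}. If $\mat x\in\mathbb C^{n+m}$ and $\mat p\in\mathbb C^\ell$ satisfy $\At\mat x=\mat{B^Tp}$, then $\|\mat{Mp}\|^2\le\kappa\,\mat x^*\At\mat x$, where
\begin{equation}\label{eq:kappa}
  \kappa=\begin{cases}
    c\,(\beta_2-\beta)\,\hh^{d-2}&\text{under \textup{(H1)}},\\[2pt]
    c\,\theta^{-2}\max\{\beta,\beta_2-\beta\}\,\hh^{d-2}&\text{under \textup{(H2)}}.
  \end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Real and imaginary parts can be treated separately, so let $\mat x$ and $\mat p$ be real. They represent functions $(u_h,u_{2,h})$ and $\mu_h$. We have $(\mat{Mp})_k=(\mu_h,\psi_k)_{\Omega_2}$, and the equation $\At\mat x=\mat{B^Tp}$ says that
\begin{equation}\label{eq:var}
  (\mu_h,v_h-v_{2,h})_{\Omega_2}=\beta(\nabla u_h,\nabla v_h)_\Omega+(\beta_2-\beta)(\nabla u_{2,h},\nabla v_{2,h})_{\Omega_2}
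\end{equation}
for all $(v_h,v_{2,h})\in V_h\times V_{2,h}$.

\emph{Case} (H1). Put $\chi_k=\psi_k$ if $\Lambda_h=V_{2,h}$, and $\chi_k=b_K$ if $\psi_k$ is the indicator function of the cell $K$. In both cases $\chi_k$ belongs to $V_{2,h}$, is supported in $\omega_k$, and satisfies $(\mu_h,\chi_k)_{\Omega_2}=(\mu_h,\psi_k)_{\Omega_2}$. Testing~\eqref{eq:var} with $(0,-\chi_k)$ gives
\[
  (\mat{Mp})_k=-(\beta_2-\beta)(\nabla u_{2,h},\nabla\chi_k)_{\omega_k}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:scaling} and the bounded overlap of the $\omega_k$,
\[
  \|\mat{Mp}\|^2\le c\,(\beta_2-\beta)^2\,\hh^{d-2}\sum_k|u_{2,h}|_{1,\omega_k}^2
  \le c\,(\beta_2-\beta)\,\hh^{d-2}\;\mat{x^T}\At\mat x .
\]

\emph{Case} (H2). Inserting~\eqref{eq:var} into~\eqref{eq:infsup} and applying the Cauchy--Schwarz inequality, we get
\[
  \theta^2\|\mu_h\|_\Lambda^2\le\max\{\beta,\beta_2-\beta\}\;\mat{x^T}\At\mat x .
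\]
Let $w=\sum_Kb_K\mu_h\in H^1(\Omega_2)$. Equivalence of norms on the reference cell and quasi-uniformity give
\[
  \|\mu_h\|_{0,\Omega_2}^2\le c\,(\mu_h,w)_{\Omega_2}\le c\,\|\mu_h\|_\Lambda\|w\|_{1,\Omega_2}\le c\,\hh^{-1}\|\mu_h\|_\Lambda\|\mu_h\|_{0,\Omega_2}.
\]
Hence, by~\eqref{eq:scaling} and the bounded overlap,
\[
  \|\mat{Mp}\|^2\le\sum_k\|\psi_k\|_{0,\Omega_2}^2\|\mu_h\|_{0,\omega_k}^2
  \le c\,\hh^{d}\|\mu_h\|_{0,\Omega_2}^2\le c\,\hh^{d-2}\|\mu_h\|_\Lambda^2\le\kappa\;\mat{x^T}\At\mat x. \qedhere
\]
\end{proof}

The next statement contains Theorems~1 and~3 of~\cite{BFHM}, together with the three-dimensional bound and the dependence on the coefficients given in Remarks~4 and~5 there. For an invertible leading block, the identity~\eqref{eq:identity} in its proof is a form of the classical relation between the augmented and unaugmented Schur complements~\cite{FortinGlowinski,GolubGreif,BenziOlshanskii}. See also~\cite{Park} for a variational treatment of such Schur complements.

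\begin{theorem}[Mesh-independent spectral bounds]\label{thm:main}
In the setting of Section~\ref{sec:method}, assume \textup{(H1)} or \textup{(H2)}, let $\gamma>0$, and let $\kappa$ be given by~\eqref{eq:kappa}. Then $1$ is an eigenvalue of $\PA$ of multiplicity at least $n+m$, all eigenvalues are real, and
\begin{equation}\label{eq:main}
  \operatorname{Spec}(\PA)\subseteq\Bigl[\frac{\gamma}{\gamma+\kappa},\,1\Bigr].
\end{equation}
In particular, the smallest eigenvalue is bounded away from zero independently of $h_\Omega$ and $\hh$. It equals
\begin{equation}\label{eq:eta}
  \eta\coloneqq\min_{0\neq\mat x\in\mathcal S}\frac{\gamma\|\mat M^{-1}\mat{Bx}\|^2}{\mat{x^T}\At\mat x+\gamma\|\mat M^{-1}\mat{Bx}\|^2},
  \qquad
  \mathcal S\coloneqq\{\mat x\in\mathbb R^{n+m}:\ \mat{z^T}\At\mat x=0\ \ \forall\mat z\in\ker(\mat B)\}.
\end{equation}
\end{theorem}

\begin{proof}
The matrix $\mathcal A_\gamma-\mathcal P_\gamma$ has only $\ell$ nonzero rows, so the eigenspace of $1$ has dimension at least $n+m$.

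Let $\nu\in\mathbb C\setminus\{1\}$. The equation $\mathcal A_\gamma(\mat x;\mat y)=\nu\,\mathcal P_\gamma(\mat x;\mat y)$ is equivalent to
\begin{equation}\label{eq:eig}
  \Ag\mat x+\mat{B^Ty}=0,\qquad \gamma\,\mat{Bx}=-\nu\,\mat M^2\mat y .
\end{equation}
Suppose that $(\mat x;\mat y)$ is a nonzero solution. Since $\Ag$ is invertible, $\mat p\coloneqq(\nu-1)\mat y$ is nonzero. Substituting the second equation into the first, and then writing both in terms of $\mat p$, we obtain
\[
  \At\mat x=\mat{B^Tp},\qquad \gamma\,\mat{Bx}=\frac{\nu}{1-\nu}\,\mat M^2\mat p .
\]
Therefore
\begin{equation}\label{eq:identity}
  \gamma\,\mat x^*\At\mat x=\gamma\,\mat p^*\mat{Bx}=\frac{\nu}{1-\nu}\,\|\mat{Mp}\|^2 .
\end{equation}
Thus $t=\nu/(1-\nu)$ is real, and $t\ge\gamma/\kappa$ by Lemma~\ref{lem:mult}. Hence $\nu=t/(1+t)$ lies in $[\gamma/(\gamma+\kappa),1)$, which proves~\eqref{eq:main}. The bound is uniform in the meshes because $\hh^{d-2}\le(\operatorname{diam}\Omega_2)^{d-2}$.

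It remains to identify the smallest eigenvalue with $\eta$, which we do as in~\cite{BFHM}. Eliminating $\mat y$ from~\eqref{eq:eig} shows that $\PA$ has the same eigenvalues in $(0,1)$ as the symmetric definite problem $\gamma\,\mat{B^T}\mat M^{-2}\mat{Bx}=\nu\Ag\mat x$. The Rayleigh quotient of this problem is the one in~\eqref{eq:eta}, and takes values in $[0,1]$. Its zero eigenspace is $\ker(\mat B)$, whose $\Ag$-orthogonal complement is $\mathcal S$. So $\eta$ is its least positive eigenvalue. Consequently $\eta$ is the least eigenvalue of $\PA$ in $(0,1)$ if there is one, and equals $1$ otherwise.
\end{proof}

\begin{remark}[Explicit constants]\label{rmk:explicit}
Let $\Lambda_h=V_{2,h}$, with the same basis, so that $\mat{C_2}=\mat M$. This identity is exploited in~\cite{BFHM} to simplify the augmented block and to study a modified preconditioner. It also reduces Lemma~\ref{lem:mult} to one line. Let $\sigma_1\ge\dots\ge\sigma_m$ be the eigenvalues of $\mat{A_2}$. For $\mat x=(\mat u;\mat{u_2})$, the second block row of $\At\mat x=\mat{B^Tp}$ gives
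\[
  \|\mat{Mp}\|^2=\|\mat{A_2u_2}\|^2\le\sigma_1\,\mat u_2^*\mat{A_2u_2}\le\sigma_1\,\mat x^*\At\mat x .
\]
Hence $\eta\ge\gamma/(\gamma+\sigma_1)$, whatever the matrix $\mat C$. For $\mathcal Q^1$ elements on squares or cubes of side $s$, the largest eigenvalue of the element Laplacian is $(s/2)^{d-2}$, and each node lies in at most $2^d$ cells. On such an immersed mesh,
\[
  \eta\ge\frac{\gamma}{\gamma+4(\beta_2-\beta)s^{d-2}} .
\]
\end{remark}

\begin{remark}[Dependence on the jump]\label{rmk:jump}
The factor $\beta_2-\beta$ cannot be removed unless the two meshes are related. In the setting $\mat{C_2}=\mat M$ of Remark~\ref{rmk:explicit}, suppose that $m\ge n+2$. The space $\mathcal S$ has codimension $\dim\ker(\mat B)=n$. It therefore contains a nonzero vector $(0;\mat w)$ with $\mat w$ in the span of the first $n+1$ eigenvectors of $\mat{A_2}$. Inserting this vector into~\eqref{eq:eta} gives
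\[
  \eta\le\frac{\gamma\|\mat w\|^2}{\mat{w^TA_2w}+\gamma\|\mat w\|^2}\le\frac{\gamma}{\gamma+\sigma_{n+1}} .
\]
Since $\ker(\mat{A_2})$ is one-dimensional, $\sigma_{n+1}$ is a positive multiple of $\beta_2-\beta$. For fixed $\gamma$ and a fixed pair of such meshes, $\eta$ thus has exact order $(\beta_2-\beta)^{-1}$ as the jump grows. A mesh ratio condition also appears in the contrast-robust analysis of a different preconditioner in~\cite{Feder}.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have derived the spectral bounds of~\cite{BFHM} for the ideal AL preconditioner from the identity~\eqref{eq:identity} and one estimate of the multiplier. For the standard elements, the argument uses only the immersed equation and the shape regularity of the immersed mesh, so the bounds extend to graded meshes. It also explains why the weight $\mat M^2$ works: the entries of $\mat{Mp}$ are local moments of the multiplier, and the immersed equation controls them one at a time. We have not treated inexact solves or the modified preconditioner of~\cite{BFHM}. Like the original theorem, ours locates eigenvalues and does not by itself give a convergence rate for GMRES.

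\end{document}
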